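# Local ground state properties without training data in stable translation-invariant and invertible phases

Claude

*Autonomous unpublished manuscript*

## I. OVERVIEW

Huang et al. [8] asked how machine learning (ML) can outperform conventional algorithms on quantum problems. Their main example is a smooth family of gapped local Hamiltonians $H(x)$, $x\in[-1,1]^n$. In any spatial dimension, a classical model trained on measurements of $n^{\mathcal O(1/\epsilon)}$ ground states predicts local observables with mean squared error $\epsilon$. Later work showed that the task is NP-hard without data [9], and reduced the data size to $2^{\mathrm{polylog}(1/\epsilon)}$ when each term depends on few parameters [15, 19, 24].

The hardness proof only requires a gap along the given family. A phase of matter has a stronger property: its gap survives small changes of all couplings. We call such a gap *stable*, and ask two questions about a classical computer that is given the Hamiltonian but no data.

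i. *Bulk question:* Does stability alone, with no knowledge of the phase, allow it to compute local observables at most sites?

ii. *Pointwise question:* When can it do so at every site, as the trained model does?

We answer question i. affirmatively in every dimension $d$. Suppose that for every $r$ the gap survives all perturbations whose terms have range $r$ and strength $\delta r^{-p}$, for constants $\delta,p$. Then a deterministic algorithm estimates local observables to error $\epsilon$ at all but any fixed fraction of the $m$ sites, in time $m\,2^{\mathrm{polylog}(1/\epsilon)}$. Topological order is allowed. For a degenerate ground space, error is measured from the range of expectation values in that space.

For question ii., we remove the exceptional sites in two cases. In the first, the Hamiltonian is also translation invariant. In the second, it has a unique ground state in an invertible (short-range entangled) phase. There the couplings may be arbitrarily inhomogeneous, stability at one sufficiently large constant range is enough, and the time is $2^{\mathcal O(\log^d(1/\epsilon))}$.

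Now consider a known gapped family in which each term depends smoothly on few parameters. If one known member is of either kind, then local observables of *every* member can be computed without data, in quasi-polynomial time in $1/\epsilon$. This is the same form of scaling as in [15, 19, 24].

## II. BULK ASPECT

Consider the torus $(\mathbb Z/L\mathbb Z)^d$ with $m=L^d$ sites of bounded local dimension. Let $|i-j|$ be the $\ell_\infty$ distance and $B(i,r)$ the ball of radius $r$. The input is $H=\sum_i h_i$, where $\|h_i\|\le1$ and $h_i$ is supported in $B(i,r_0)$. Open boundaries are a special case.

Fix $\gamma>0$. A Hamiltonian with lowest eigenvalue $E_0$ is *gapped* if it has no eigenvalue in $(E_0+\gamma,E_0+2\gamma)$. Its *ground space* is the spectral subspace of $[E_0,E_0+\gamma]$, with projector $P$ and state $\rho=P/\mathrm{tr}P$. We say that the ground state is unique if $P$ has rank one.

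For an observable $O$, let $I(O)$ be the interval of its expectation values in the ground space. An estimate is *$\epsilon$-accurate* if it lies within $\epsilon$ of $I(O)$. If the ground state is unique, or if $O$ does not distinguish the ground states, then $I(O)$ is the single number $\mathrm{tr}(O\rho)$.

We use two notions of stability.

- $H$ is *$(\delta,r)$-stable* if $H+\sum_iV_i$ is gapped for all Hermitian $V_i$ supported in $B(i,r)$ with $\|V_i\|\le\delta$.
- $H$ is *stable* if, for constants $\delta,p>0$, it is $(\delta r^{-p},r)$-stable for every integer $r\ge1$.

The second property is what the theorem of Michalakis and Zwolak [17] provides for frustration-free models such as the toric code. We assume only this property, and none of the structure used to prove it. All implied constants may depend on $d,r_0,\gamma,\delta,p$ and the local dimension, and the algorithms are given these parameters.

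**Theorem 1.** *Let $H$ be stable, let $s\ge1$ and $\epsilon,\eta\in(0,1/2)$, and put $b=\max(p,2d)$.*

*(a) Let observables $O_i$ be supported in $B(i,s)$ with $\|O_i\|\le1$. A deterministic classical algorithm outputs estimates that are $\epsilon$-accurate at all but $\eta m$ sites, in time*

$$m\,\exp\!\big[\mathcal O\big((s+\log(1/\epsilon))^{bd}/\eta^{d}\big)\big].\tag{1}$$

*(b) If $H$ is translation invariant, then any such observable can be estimated $\epsilon$-accurately in the time (1) with $\eta=1/3$.*

The proof (Appendix A) has three parts. We first cut the lattice into boxes of side about $R$ and solve each box, as in [2]. This gives a state $\sigma$ whose energy per site is too high by $\mathcal O(1/R)$.

Next, we show that $\sigma$ resembles $\rho$ on most small balls. Otherwise a weak perturbation that rewards the differences would push the energy of $\sigma$ below the ground energy. This resemblance is crude, and reading $O_i$ directly from $\sigma$ would cost $\exp(\mathrm{poly}(1/\epsilon))$.

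Finally, we replace $O_i$ by a filtered observable of radius $\mathcal O(s+\log(1/\epsilon))$ that has almost no fluctuations in the ground state. We output its *median* in $\sigma$. A constant error in $\sigma$ can shift the mean by a constant, but it leaves the median $\epsilon$-accurate.

The closest earlier algorithms are those of Osborne [21] and Y. Huang [10]. They do not assume stability, but they need a gapped path to a solvable Hamiltonian. In [21] the path is given. In [10] it is unknown, but it must be translation invariant, gapped at all large sizes, and end at a product Hamiltonian. Theorem 1 needs no solvable point in the phase.

A gap alone suffices in one dimension [14]. In two dimensions it implies that efficient tensor network descriptions exist [20], which is not an algorithmic statement. Convergence rates for convex relaxations are known for weakly interacting chains [16].

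Energy filters are due to Hastings [6], and filtered observables have been used to read out physical copies of a ground state (see [5, 23]). Here we apply them to a classically computed state that is far from the ground state globally. The idea that stable instances should be easy comes from classical optimization [3].

We make no claim about the exceptional sites, and we do not expect a local algorithm to handle them in general. Take a toric code on a sphere with arbitrary signs, and delete one plaquette term. The ground state stays unique and gapped, and the value of the deleted plaquette is the product of all the other plaquette signs.

## III. POINTWISE ASPECT

That example relies on a conserved anyonic charge. We now show that nothing similar happens in a stable short-range entangled phase.

An operator $A$ is *almost local at $i$* if $\|A\|\le C_0$ and, for all $k\ge1$ and $r\ge0$, it is within $C_k(1+r)^{-k}$ of an operator supported in $B(i,r)$. The sequence $(C_k)$ must not depend on $i$ or $m$.

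A state $\psi$ is *invertible* [12] if we can attach an ancilla of bounded dimension to each site and find an ancilla state $\psi'$ with

$$\psi\otimes\psi'=W|0\rangle .\tag{2}$$

Here $|0\rangle$ is a product state, and $W$ is generated in unit time by a Hamiltonian $\sum_jG_j(t)$ with $G_j(t)$ almost local at $j$. This includes every state connected to a product state by a smooth gapped path. Constants may now also depend on the sequence $(C_k)$ of the $G_j$. The algorithm is given neither $W$ nor $\psi'$.

**Theorem 2.** *There is a constant $r_*$, independent of $m$ and $\delta$, with the following property. Suppose that $H$ has a unique, invertible ground state and is $(\delta,r_*)$-stable. Let $O$ be supported in $B(o,s)$ for any site $o$ and $s\ge1$, with $\|O\|\le1$. Then a deterministic classical algorithm computes $\mathrm{tr}(O\rho)$ to error $\epsilon\in(0,1/2)$ in time*

$$\exp\!\big[\mathcal O\big((s+\log(1/\epsilon))^d\big)\big].\tag{3}$$

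*It reads only the terms of $H$ within distance $\mathcal O(s+\log(1/\epsilon))$ of $o$.*

The proof (Appendix B) uses $W$ only in the analysis, to define operators that count defects in $\psi$. Stability implies that each defect costs a constant energy. This reverses the relative-boundedness argument of [4, 17]. We then localize the inequality by switching off the filtered terms of $H$ gradually with the distance from $o$. The ground state of the resulting finite problem has almost no defects near $o$, so the median applies again. The construction is a rigorous variant of the smooth boundary conditions of Vekić and White [22].

Taking $\epsilon=1/\mathrm{poly}(m)$ and summing over the $h_i$ gives the total ground energy to inverse-polynomial error, in time $\exp[\mathcal O(\log^d m)]$.

Stability cannot be omitted from Theorem 2 unless $\mathrm{NP}=\mathrm{RP}$. A planar formula with a unique satisfying assignment defines a gapped Hamiltonian whose ground state is a product state. This is the source of the hardness result in [9].

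## IV. CONCRETE EXAMPLE: PARAMETRIZED FAMILIES

We return to the prediction task of [8], in the setting of [15, 24]. The Hamiltonian $H(x)$ is gapped for all $x\in[-1,1]^n$. Each term is a known function of a bounded number of coordinates, with bounded first and second derivatives.

**Theorem 3.** *Suppose that for one known $x^0$, the Hamiltonian $H(x^0)$ satisfies the hypotheses of Theorem 1(b) or of Theorem 2. Then for every $x$, and every observable of constant radius and norm at most one, a deterministic classical algorithm outputs an $\epsilon$-accurate estimate for $H(x)$ in time $m\,2^{\mathrm{polylog}(1/\epsilon)}$.*

This covers disorder added to a stable clean crystal in any phase, as long as the family remains gapped. The guarantee holds for each $x$, rather than on average. For constant $\epsilon$ the time is linear, so these tasks cannot separate BPP from the class BPP/samp of [8].

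If the parameters are coupling constants, a weaker conclusion needs no stability assumption at all. The numerical ground state experiment in [8] has this linear form, although we do not claim that its Heisenberg model is gapped.

**Proposition 4.** *Let $H(x)=H_0+\sum_{i,a}x_{i,a}Q_{i,a}$ be local and gapped for all $x\in[-1,1]^n$. Here $a$ takes boundedly many values, and $Q_{i,a}$ is supported in $B(i,r_0)$ with norm at most one. Let $\sigma(x)$ be a product of ground states of boxes with sides between $R$ and $2R$, where $R\le L$. Then for each $a$ and uniformly random $x$,*

$$\mathbb E_x\,\frac1m\sum_i\big|\mathrm{tr}(Q_{i,a}\sigma(x))-\mathrm{tr}(Q_{i,a}\rho(x))\big|^2=\mathcal O(R^{-1/4}).\tag{4}$$

Both statements are proved in Appendix C.

## V. CONCLUSION

For a known Hamiltonian with a stable gap, local ground state properties can be computed without data at most sites. They can be computed at every site if the system is translation invariant, or if its unique ground state is invertible. At constant error, any superpolynomial computational advantage from data must therefore come from unstable Hamiltonians, or from an arbitrarily small fraction of the sites in systems that are neither translation invariant nor invertible.

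Stability is a promise that our algorithms do not verify. The degree of the polylogarithm in Theorems 1 and 3 depends on $p$, so data may still give quasi-polynomial or practical savings. Data also remain necessary when the Hamiltonian is unknown.

## APPENDIX A: PROOF OF THEOREM 1

The letter $C$ denotes a constant that may change from line to line. We use the Lieb–Robinson bound in the following form [18]. If $O$ is supported in $B(i,s)$ and $H'$ is the sum of the terms supported in $B(i,r)$, then

$$\|e^{\mathrm itH}Oe^{-\mathrm itH}-e^{\mathrm itH'}Oe^{-\mathrm itH'}\|\le C\|O\|\,s^d\,e^{v|t|-(r-s)}\tag{5}$$

for a constant $v$.

**Lemma 1.** *Let $H$ be gapped, and let $O$ be an observable supported in $B(i,s)$ with $\|O\|\le1$. For some $r=\mathcal O(s+\log(1/\epsilon))$, one can compute in time $e^{\mathcal O(r^d)}$ an observable $\tilde O$ on $B(i,r)$ with the following property. The spectral projector $\Pi$ of $\tilde O$ onto values farther than $\epsilon$ from $I(O)$ satisfies $\mathrm{tr}(\Pi\rho)\le1/9$.*

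*Proof.* Let $\bar O=\mathbb E_t\,e^{\mathrm itH}Oe^{-\mathrm itH}$, where $t$ is a centered Gaussian of variance $\tau^2$. Define $\tilde O$ in the same way from $H'$. It is computed by diagonalizing $H'$. By (5),

$$\|\tilde O-\bar O\|\le Cs^de^{v^2\tau^2/2-(r-s)}.$$

If $\phi$ is a unit eigenvector of $H$ in the ground space, with energy $E$, then

$$\|(1-P)\bar O\phi\|=\|(1-P)e^{-\tau^2(H-E)^2/2}O\phi\|\le e^{-\gamma^2\tau^2/2}.$$

Choose $\tau^2=\mathcal O(\log(1/\epsilon))$ and then $r$ so that both bounds are at most $\epsilon/7$. With $D=\mathrm{tr}P$, the Hilbert–Schmidt norm of $(1-P)\bar OP$ is then at most $\sqrt D\,\epsilon/7$.

Let $\phi_1,\dots,\phi_D$ be an orthonormal eigenbasis of $P\bar OP$ in the ground space, with eigenvalues $\lambda_a$. Time evolution preserves the ground space, so $\lambda_a\in I(O)$. Also $(\bar O-\lambda_a)\phi_a=(1-P)\bar O\phi_a$. Hence

$$\frac1D\sum_a\|(\tilde O-\lambda_a)\phi_a\|^2\le(2\epsilon/7)^2<\epsilon^2/9 ,$$

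and Markov's inequality gives the claim. ∎

Consequently, *if a state $\sigma$ satisfies $\mathrm{tr}(\Pi\sigma)\le1/3$, then every median of $\tilde O$ in $\sigma$ is $\epsilon$-accurate.* The algorithm does not need to know $\Pi$.

These inequalities have slack, and ground states of truncated problems will enter only through their energies. All linear algebra can therefore be done to sufficient precision in time polynomial in the matrix size, and we ignore rounding.

**Lemma 2.** *Let $A=\sum_{i\in S}A_i$, where $A_i$ is Hermitian, $\|A_i\|\le1$, and $A_i$ is supported in $B(i,r)$ with $r\ge1$. Suppose that $H-uA$ is gapped for $0\le u\le t$, where $t>0$. Then every state $\sigma$ satisfies*

$$\mathrm{tr}\big(A(\sigma-\rho)\big)\le\frac{\mathrm{tr}(H\sigma)-E_0+\gamma}{t}+C\,t\,r^{2d}|S|.\tag{6}$$

*Proof.* Put $H_u=H-uA$. Eigenvalues are continuous in $u$, so the ground space has constant dimension $D$ and its state $\rho_u$ is smooth. Let $e(u)=\mathrm{tr}(H_u\rho_u)$. In an eigenbasis of $H_u$ ordered by energy, perturbation theory gives

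$$e'(u)=-\mathrm{tr}(A\rho_u),\qquad e''(u)=-\frac2D\sum_{a\le D<c}\frac{|A_{ac}|^2}{E_c-E_a}.$$

We also have the sum rule

$$\mathrm{tr}\big(\rho_u[A,[H_u,A]]\big)=\frac2D\sum_{a\le D<c}(E_c-E_a)|A_{ac}|^2,$$

because pairs inside the ground space cancel.

Since $E_c-E_a\ge\gamma$ and $[H_u,A]=[H,A]$, it follows that $e''\ge-\gamma^{-2}\|[A,[H,A]]\|$. Each $A_i$ overlaps $\mathcal O(r^d)$ terms $h_j$, and each $[h_j,A_i]$ overlaps $\mathcal O(r^d)$ terms of $A$. Thus $e''\ge-Cr^{2d}|S|$. The variational principle and $e(0)\ge E_0$ now give

$$\mathrm{tr}(H_t\sigma)\ge e(t)-\gamma\ge E_0-t\,\mathrm{tr}(A\rho)-Ct^2r^{2d}|S|-\gamma .$$

Rearranging proves (6). ∎

*Proof of Theorem 1.* Take $r,\tilde O_i,\Pi_i$ from Lemma 1, and let $R\ge r$ be chosen below. If $L<R$, diagonalize $H$.

Otherwise cut the torus into boxes with sides between $R$ and $2R$. Delete the $\mathcal O(m/R)$ terms not contained in a box, and let $\sigma$ be a product of ground states of the boxes. The deleted terms have total norm $\mathcal O(m/R)$, and $m/R\ge1$. Therefore

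$$\mathrm{tr}(H\sigma)-E_0+\gamma\le Cm/R.\tag{7}$$

At site $i$, output a median of $\tilde O_i$ in $\sigma$. The total time is $m\,e^{\mathcal O(R^d)}$.

The output is $\epsilon$-accurate outside $S=\{i:\mathrm{tr}(\Pi_i\sigma)>1/3\}$. Apply Lemma 2 with $A_i=\Pi_i$ and $t=c\,r^{-b}$. For a small constant $c$, stability supplies the hypothesis, and the last term of (6) is at most $|S|/9$. The left side is at least $2|S|/9$. Hence $|S|\le Cmr^b/R$, which is at most $\eta m$ for some $R=\mathcal O(r^b/\eta)$. This proves (a).

For (b), apply (a) to all translates of $O$ with $\eta=1/3$. They share the same interval $I(O)$, so the median of the $m$ outputs is $\epsilon$-accurate. ∎

## APPENDIX B: PROOF OF THEOREM 2

*a. Locality.* The following estimate is standard (see [11]). We include a proof because we need constants that do not depend on the range of the perturbation. To *truncate* an operator to a ball means to take its normalized partial trace over the complement. The error is at most twice that of the best approximation on the ball.

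**Lemma 3.** *Let $U(t)$ be generated by a Hamiltonian $G=\sum_jG_j(t)$ with $G_j(t)$ almost local at $j$, and let $A$ be almost local at $i$. Then $U^\dagger AU$ and $UAU^\dagger$ are almost local at $i$, with $k$-th constant $\mathcal O((1+|t|)^{2k})$. Both are within $\mathcal O(|t|)$ of $A$.*

*Proof.* The last claim follows from $\sum_j\|[G_j,A]\|\le C$. For the first, put $T=1+|t|$. It suffices to approximate on $B(i,r)$ with error $\mathcal O(Tr^{-k})$, for every $k$, whenever $\sqrt r/T$ exceeds a large constant.

Let $\ell=\lfloor r^{1/(2d+2)}\rfloor$. Let $A'$ and $G_j'$ be the truncations to radius $\ell$, and put $G'=\sum_{|j-i|\le r/2}G_j'$. Evolving $A'$ under $G'$ between any two times in the interval gives an operator $A''$ supported in $B(i,r)$. By Duhamel's formula, the error is at most

$$\|A-A'\|+|t|\sup\|[G-G',A'']\|.$$

For every $k'$, the terms with $|j-i|>2r$ contribute $\mathcal O(r^{d-k'})$ to the commutator. Replacing all other $G_j$ by $G_j'$ costs $\mathcal O(r^d\ell^{-k'})$.

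This leaves $\mathcal O(r^d)$ terms $G_j'$ with $|j-i|>r/2$. A chain of overlapping terms from $A'$ to one of them has length at least $n_0=r/(8\ell)$, and each term overlaps $\mathcal O(\ell^d)$ others. The Lieb–Robinson series therefore bounds each commutator by

$$C\sum_{n\ge n_0}\frac{(CT\ell^d)^n}{n!}=\mathcal O(2^{-n_0}),$$

where we used $n_0\ge\sqrt r\,\ell^d/8$. Taking $k'$ large proves the claim. ∎

*b. Filters and flows.* We use the filter of [6, 13] and a variant of the flow of [1, 7]. Fix a real, even Schwartz function $g$ with $\int g=1$ whose Fourier transform is a smooth bump supported in $[-\gamma,\gamma]$. With $A(t)=e^{\mathrm itH}Ae^{-\mathrm itH}$, define

$$\mathcal F(A)=\int g(t)A(t)\,dt,\qquad \mathcal I(A)=\int g(t)\int_0^tA(t')\,dt'\,dt .$$

Both maps are bounded and preserve Hermiticity. By Lemma 3 they preserve almost locality. They satisfy $\mathcal F(H)=H$ and $\mathrm i[H,\mathcal I(A)]=\mathcal F(A)-A$. For the unique gapped ground state $\psi$, we have $\mathcal F(A)\psi=\langle A\rangle\psi$, where $\langle A\rangle=\langle\psi|A|\psi\rangle$.

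Let $H_u=H+uV$ have a unique gapped ground state $\psi_u$, and let $\mathcal F_u,\mathcal I_u$ be its filters. Let $Y_u$ be Hermitian and continuous in $u$, with $\psi_u$ an eigenvector of $V-Y_u$. Define the *flow of $Y$* by $\partial_uT_u=\mathrm i\,\mathcal I_u(Y_u)T_u$ and $T_0=1$. Then

$$\partial_u(T_u^\dagger H_uT_u)=T_u^\dagger\big(V-Y_u+\mathcal F_u(Y_u)\big)T_u .\tag{8}$$

The ground state $T_u^\dagger\psi_u$ of $T_u^\dagger H_uT_u$ is an eigenvector of the right side. By first-order perturbation theory its projector is constant. Hence $T_u\psi=\psi_u$ up to a phase.

*c. Defects.* On the system with ancillas, let $n_j=1-|0\rangle\langle0|_j$. The map $\Phi(X)=\langle\psi'|WXW^\dagger|\psi'\rangle$ is positive and unital. It sends $W^\dagger KW$ to $K$ for every operator $K$ on the original system. Define

$$\nu_j=\Phi(n_j),\qquad N=\sum_j\nu_j .$$

Then $0\le\nu_j\le1$ and $\nu_j\psi=0$, and $\nu_j$ is almost local at $j$ by Lemma 3. For $R\ge1$, define the weights

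$$w_j=y_j^{\,d+1},\qquad y_j=\max(0,\,1-|j-o|/R).$$

**Lemma 4.** *Let each $K_i$ be Hermitian and almost local at $i$, with $K_i\psi=0$ and $\|K_i\|\le\theta=\mathcal O(1)$.*

*(a) We have $\sum_iK_i\le C\sqrt\theta\,N$.*

*(b) If $\sum_iK_i\ge0$, then for every $\kappa>0$,*

$$\sum_iw_iK_i\ge-\kappa\sum_jw_j\nu_j-C_\kappa/R .$$

*Proof.* For a set of sites $X$, let $\mathcal P_X(A)=\langle0_{X^c}|A|0_{X^c}\rangle\otimes1_{X^c}$. This is a positive contraction that fixes operators supported in $X$. If $A$ annihilates $|0\rangle$, so does $\mathcal P_X(A)$. With $B(i,-1)=\emptyset$, put

$$K_{i,\ell}=\big(\mathcal P_{B(i,\ell)}-\mathcal P_{B(i,\ell-1)}\big)(W^\dagger K_iW),\qquad \ell\ge0 .$$

These operators sum to $W^\dagger K_iW$. Each is Hermitian, is supported in $B(i,\ell)$, and annihilates $|0\rangle$. Its norm is at most $2\theta$, and by Lemma 3 it is also $\mathcal O((1+\ell)^{-k})$ for every $k$. The geometric mean of these bounds gives

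$$\|K_{i,\ell}\|\le a_\ell:=C\sqrt\theta\,(1+\ell)^{-3d-3}.$$

A Hermitian $A$ that is supported in $X$ and annihilates $|0\rangle$ satisfies

$$\pm A\le\|A\|\,(1-|0\rangle\langle0|_X)\le\|A\|\sum_{j\in X}n_j.\tag{9}$$

Summing (9) over all $K_{i,\ell}$ and applying $\Phi$ proves (a).

For (b), positivity gives $\sum_{i,\ell}\mathcal P_X(K_{i,\ell})\ge0$ for every $X$. The difference $\mathcal P_X(K_{i,\ell})-\mathbf 1_{i\in X}K_{i,\ell}$ vanishes if $B(i,\ell)$ is contained in $X$ or disjoint from it. Otherwise it obeys (9) on $B(i,\ell)$, with norm at most $2a_\ell$. Take $X=\{j:w_j>t\}$, integrate over $t\in[0,1]$, and apply $\Phi$. This gives

$$\sum_iw_iK_i\ge-2\sum_{i,\ell}a_\ell\,\mathrm{osc}_{i,\ell}\sum_{j\in B(i,\ell)}\nu_j,\tag{10}$$

where $\mathrm{osc}_{i,\ell}$ is the maximum minus the minimum of $w$ on $B(i,\ell)$.

The oscillation vanishes unless $|i-o|\le R+\ell$. For every $j\in B(i,\ell)$ and $\kappa'>0$, Young's inequality gives

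$$\mathrm{osc}_{i,\ell}\le(d+1)\Big(y_j+\frac{2\ell}R\Big)^d\frac{2\ell}R\le\kappa'w_j+C_{\kappa'}(\ell/R)^{d+1}.$$

The first term contributes at most $C\kappa'\sum_jw_j\nu_j$ to the sum in (10). Since $\nu_j\le1$, the second contributes at most

$$C_{\kappa'}\sum_\ell a_\ell(R+\ell)^d(1+\ell)^d(\ell/R)^{d+1}\le\frac{C_{\kappa'}}R\sum_\ell a_\ell(1+\ell)^{3d+1}.$$

The last series converges. Choosing $\kappa'$ small proves (b). ∎

*d. Stability makes defects expensive.*

**Lemma 5.** *There is a constant $r_*$, independent of $\delta$, such that $(\delta,r_*)$-stability implies $H-E_0\ge cN$ for a constant $c>0$.*

*Proof.* Let $V_i$ be the truncation of $-\nu_i$ to $B(i,r_*)$, and put $V=\sum_iV_i$. Then $\|V_i\|\le1$ and $\|V_i+\nu_i\|=\mathcal O(1/r_*)$. The $V_i$ are almost local uniformly in $r_*$, so the implied constants below are independent of $r_*$ and $\delta$.

For $0\le u\le\min(\delta,1)$, the Hamiltonian $H_u=H+uV$ is gapped. By continuity, its ground state $\psi_u$ is unique.

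Let $U_u$ be the flow of $V$, and put $\nu_i(u)=U_u\nu_iU_u^\dagger$. This operator annihilates $\psi_u$. We may therefore form a second flow $T_u$, that of $Y=\sum_iY_i$ with $Y_i=V_i+\nu_i(u)$. By Lemma 3, $\|Y_i\|=\mathcal O(u+1/r_*)$. Equation (8) becomes

$$\partial_u(T_u^\dagger H_uT_u)=-N+\sum_iM_i,\qquad M_i=\nu_i-T_u^\dagger\nu_i(u)T_u+T_u^\dagger\mathcal F_u(Y_i)T_u .$$

Each of the three terms of $M_i$ has $\psi$ as an eigenvector. By Lemma 3, $M_i$ is almost local and has norm $\mathcal O(u+1/r_*)$. Lemma 4(a) gives

$$\sum_i(M_i-\langle M_i\rangle)\le C\sqrt{u+1/r_*}\;N\le N/2,$$

provided that $r_*$ is a large constant and $u$ is at most a small constant $u_*\le1$.

The derivative of the ground energy $E_0(H_u)$ is $\sum_i\langle M_i\rangle$. Integrating up to $u=\min(\delta,u_*)$ yields

$$0\le T_u^\dagger H_uT_u-E_0(H_u)\le H-E_0-uN/2 .$$

This is the claim with $c=u/2$. ∎

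*e. The algorithm.* Take $r,\tilde O,\Pi$ from Lemma 1, and let $R\ge4r$ be a large constant multiple of $r$. Let $\mathcal F'$ be the filter formed from the terms of $H$ supported in $B(o,2R)$. Compute a ground state $\sigma$ of

$$\sum_iw_i\,\mathcal F'(h_i)\tag{11}$$

on $B(o,2R)$, and output a median of $\tilde O$ in $\sigma$. This takes the time (3). For the analysis, extend $\sigma$ arbitrarily to the whole lattice. We must show that $\mathrm{tr}(\Pi\sigma)\le1/3$.

The operators $K_i=\mathcal F(h_i)-\langle h_i\rangle-c\nu_i$ are almost local and annihilate $\psi$. Their sum is $H-E_0-cN$, which is nonnegative by Lemma 5. Lemma 4(b) with $\kappa=c/2$ gives

$$\sum_iw_i\big(\mathcal F(h_i)-\langle h_i\rangle\big)\ge\frac c2\sum_jw_j\nu_j-\frac CR .\tag{12}$$

By (5) and the decay of $g$, we have $\|\mathcal F(h_i)-\mathcal F'(h_i)\|=\mathcal O(R^{-d-1})$ whenever $w_i>0$. The energy (11) of $\sigma$ is at most that of $\psi$. Hence the left side of (12) has expectation at most $\mathcal O(1/R)$ in $\sigma$. Since $w_j\ge2^{-d-1}$ on $X=B(o,R/2)$,

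$$\sum_{j\in X}\mathrm{tr}(\nu_j\sigma)=\mathcal O(1/R).$$

The state $\sigma'=W^\dagger(\sigma\otimes|\psi'\rangle\langle\psi'|)W$ satisfies $\mathrm{tr}(n_j\sigma')=\mathrm{tr}(\nu_j\sigma)$. Its marginal on $X$ is therefore within $\mathcal O(R^{-1/2})$ of $|0\rangle\langle0|_X$ in trace norm.

Finally, let $Z_j$ be a unitary on a single site $j\notin X$. Since $\Pi$ is supported in $B(o,R/4)$, Lemma 3 gives

$$\|[W^\dagger\Pi W,Z_j]\|=\|[\Pi,WZ_jW^\dagger]\|=\mathcal O(|j-o|^{-d-1}).$$

Averaging over such unitaries, one site at a time, shows that $W^\dagger\Pi W$ is within $\mathcal O(1/R)$ of its truncation to $X$. Thus

$$\mathrm{tr}(\Pi\sigma)=\mathrm{tr}(W^\dagger\Pi W\sigma')\le\langle\Pi\rangle+\mathcal O(R^{-1/2})\le\tfrac19+\mathcal O(R^{-1/2})\le\tfrac13 .$$

This proves Theorem 2. ∎

## APPENDIX C: PROOFS FOR PARAMETRIZED FAMILIES

*Proof of Theorem 3.* We use quasi-adiabatic continuation in the following form ([1, Secs. 4–5]; see also [7, 21]). Along a gapped path of local Hamiltonians whose terms have bounded derivatives, a unitary flow $U$ maps the initial ground space onto the final one. The terms of its generator have tails $e^{-\Omega(r/\log^2r)}$. If $O$ has constant radius and $\|O\|\le1$, then

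$$\|U^\dagger OU-U_s^\dagger OU_s\|\le\epsilon/2\quad\text{for some } s=\mathrm{polylog}(1/\epsilon).$$

Here $U_s$ is the same flow formed from the terms in the ball of radius $s$ around $O$. The restricted Hamiltonian need not be gapped.

Apply this to the segment from $x^0$ to $x$. Each term depends on boundedly many coordinates, so its derivatives along the segment are bounded. Integrating the restricted flow gives $O'=U_s^\dagger OU_s$ in time $2^{\mathrm{polylog}(1/\epsilon)}$.

Every point of the interval $I(O')$ for $H(x^0)$ lies within $\epsilon/2$ of the interval $I(O)$ for $H(x)$. Now apply Theorem 1(b) or Theorem 2 to $O'$ and $H(x^0)$ with error $\epsilon/2$. ∎

*Proof of Proposition 4.* Suppress the index $a$, fix $x$, and put $\Delta_i=\mathrm{tr}(Q_i(\sigma-\rho))\in[-2,2]$. Let $A_i=(1-|x_i|)\Delta_iQ_i/2$. For $0\le u\le1$, the Hamiltonian $H(x)-u\sum_iA_i$ belongs to the family and is therefore gapped. Lemma 2 with $t=R^{-1/2}$, together with (7), gives

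$$\frac1m\sum_i(1-|x_i|)\Delta_i^2=\mathcal O(R^{-1/2}).$$

Moreover,

$$\Delta_i^2\le R^{1/4}(1-|x_i|)\Delta_i^2+4\cdot\mathbf 1\{1-|x_i|<R^{-1/4}\}.$$

The indicator has expectation $R^{-1/4}$. Averaging over $i$ and $x$ proves (4). ∎

---

[1] S. Bachmann, S. Michalakis, B. Nachtergaele, and R. Sims. Automorphic equivalence within gapped phases of quantum lattice systems. *Commun. Math. Phys.*, 309:835, 2012.

[2] N. Bansal, S. Bravyi, and B. M. Terhal. Classical approximation schemes for the ground-state energy of quantum and classical Ising spin Hamiltonians on planar graphs. *Quantum Inf. Comput.*, 9:701, 2009.

[3] Y. Bilu and N. Linial. Are stable instances easy? *Combin. Probab. Comput.*, 21:643, 2012.

[4] S. Bravyi and M. B. Hastings. A short proof of stability of topological order under local perturbations. *Commun. Math. Phys.*, 307:609, 2011.

[5] C.-F. Chen and R. King. Catalytic tomography of ground states. arXiv preprint, 2025.

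[6] M. B. Hastings. Solving gapped Hamiltonians locally. *Phys. Rev. B*, 73:085115, 2006.

[7] M. B. Hastings and X.-G. Wen. Quasiadiabatic continuation of quantum states: The stability of topological ground-state degeneracy and emergent gauge invariance. *Phys. Rev. B*, 72:045141, 2005.

[8] H.-Y. Huang, R. Kueng, M. Broughton, M. Mohseni, R. Babbush, S. Boixo, H. Neven, J. R. McClean, and J. Preskill. Fundamental aspects of solving quantum problems with machine learning. Extended abstract.

[9] H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert, and J. Preskill. Provably efficient machine learning for quantum many-body problems. *Science*, 377:eabk3333, 2022.

[10] Y. Huang. Computing local properties in the trivial phase. arXiv:2001.10763, 2020.

[11] A. Kapustin and N. Sopenko. Local Noether theorem for quantum lattice systems and topological invariants of gapped states. *J. Math. Phys.*, 63:091903, 2022.

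[12] A. Kapustin, N. Sopenko, and B. Yang. A classification of invertible phases of bosonic quantum lattice systems in one dimension. *J. Math. Phys.*, 62:081901, 2021.

[13] A. Kitaev. Anyons in an exactly solved model and beyond. *Ann. Phys.*, 321:2, 2006.

[14] Z. Landau, U. Vazirani, and T. Vidick. A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians. *Nat. Phys.*, 11:566, 2015.

[15] L. Lewis, H.-Y. Huang, V. T. Tran, S. Lehner, R. Kueng, and J. Preskill. Improved machine learning algorithm for predicting ground state properties. *Nat. Commun.*, 15:895, 2024.

[16] S.-K. Lin, R. Rivera Cardoso, and R. Bondesan. Local relaxation hierarchies for quantum ground state energies: Convergence guarantees and message passing algorithms. arXiv:2609.40336, 2026.

[17] S. Michalakis and J. P. Zwolak. Stability of frustration-free Hamiltonians. *Commun. Math. Phys.*, 322:277, 2013.

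[18] B. Nachtergaele, Y. Ogata, and R. Sims. Propagation of correlations in quantum lattice systems. *J. Stat. Phys.*, 124:1, 2006.

[19] E. Onorati, C. Rouzé, D. Stilck França, and J. D. Watson. Efficient learning of ground & thermal states within phases of matter. arXiv:2301.12946, 2023.

[20] OpenAI. Polynomial PEPS approximation of gapped square-grid ground states. Preprint, github.com/openai/math, 2026.

[21] T. J. Osborne. Simulating adiabatic evolution of gapped spin systems. *Phys. Rev. A*, 75:032321, 2007.

[22] M. Vekić and S. R. White. Smooth boundary conditions for quantum lattice systems. *Phys. Rev. Lett.*, 71:4283, 1993.

[23] K. Wada and N. Yoshioka. Copy-scarce learning of ground states. arXiv:2609.38513, 2026.

[24] M. Wanner, L. Lewis, C. Bhattacharyya, D. Dubhashi, and A. Gheorghiu. Predicting ground state properties: Constant sample complexity and deep learning algorithms. arXiv:2405.18489, 2024.
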